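# Conjugate Dirichlet Process Mixtures and the Kullback-Leibler Distance from Normality: Consistency on the Line, Inconsistency in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viele (2007) proposed measuring lack of fit for continuous data by the posterior distribution of the Kullback-Leibler information between a Dirichlet process mixture of normals and a null family. We study this method for the normal null family and conjugate base measures, under a mild lower bound on their degrees of freedom. On the line it is consistent whenever the true information is finite. With a compactly supported prior on the null parameter, this extends to linear regression and to null families satisfying a Lipschitz condition. In every dimension $d\ge2$, the normal-inverse Wishart version is inconsistent. For a Baire-generic continuous density within a factor $1\pm\lambda$ of the standard normal, the posterior of the information escapes to infinity along a subsequence. So does the $L^p$ error of the Bayes density estimate, for every $p>1$. The cause is that the tails of the fitted components accumulate on a Besicovitch set. In the plane the error is $o(\ln\ln n)$ whenever the true information is finite, and this bound cannot be improved. Spherical components restore consistency in all dimensions.

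**Keywords:** Goodness of Fit, Kullback-Leibler Information, Consistency, Differential Entropy, Besicovitch Set

## 1 Introduction

A model that is known to be wrong can still be useful, and one then wants to know how wrong it is. Viele (2007) answers with the posterior distribution of $\kappa=\inf_\theta KL(P,D_\theta)$, where $\{D_\theta\}$ is the proposed family and $P$ has a nonparametric prior. He proves consistency for discrete data and a Dirichlet process prior. For continuous and regression data he uses a Dirichlet process mixture of normals and reports simulations, in one of which the method misses badly. We ask whether this continuous procedure estimates what it is meant to estimate.

Existing theory does not decide the question. Hellinger, or equivalently $L^1$, consistency of normal mixtures was established by Ghosal, Ghosh, and Ramamoorthi (1999), Lijoi, Prünster, and Walker (2005), and Tokdar (2006). Canale and De Blasi (2017) treat multivariate location-scale mixtures, and Bariletto and Walker (2026) remove most prior restrictions for univariate location mixtures. However, $\kappa$ contains $\int f\ln f$, which is unbounded on every $L^1$ neighborhood. Any small mass raises it arbitrarily if placed on a small enough set.

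Results on the entropy itself concern other procedures. Castillo and Rousseau (2015) obtain Bernstein-von Mises theorems for histogram and Gaussian process priors under smoothness assumptions. Al-Labadi et al. (2019) combine a Dirichlet process with a spacings estimator. Ghosh et al. (2026) estimate entropy by nonparametric maximum likelihood when the truth is a normal location mixture with compactly supported mixing measure. Devroye and Györfi (2021) prove consistency of a nearest neighbor estimator without smoothness.

We show that the answer for conjugate Dirichlet process mixtures depends on the geometry of the components. The entropy of a posterior draw is controlled by a maximal operator over the ellipsoids that the prior allows. For intervals and balls this operator is bounded on $L^2$, and the distance from normality is estimated consistently whenever it is finite. For arbitrary ellipsoids the operator is unbounded, and we prove that the posterior actually reaches the configurations responsible. The standard multivariate mixture therefore fails at continuous, nearly normal densities where it is $L^1$ consistent.

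Section 2 describes the prior and the posterior. Section 3 states the main results. Section 4 treats other null families and regression, and Section 5 is a discussion. The main proofs are in the Appendix.

## 2 Method

### 2.1 Null and Alternative Families

Let $X_1,X_2,\ldots$ be independent with distribution $P_0$ and density $f_0$ on $\mathbb R^d$. Write $\phi_{\mu,\Sigma}$ for the normal density and $\phi=\phi_{0,I}$. Until Section 4 the null family consists of all normal distributions. The prior $\Pi$ on the alternative is the law of

$$f=\int\phi_{\mu,\Sigma}\,dG(\mu,\Sigma),$$

where $G$ is a Dirichlet process with confidence parameter $\omega>0$ and base measure $G^*$. Under $G^*$ we have $\mu\mid\Sigma\sim N(\eta,\tau^2\Sigma)$ and one of the following, with $\Psi$ positive definite.

- **(F) Full covariances:** $\Sigma^{-1}\sim\mathrm{Wishart}(\nu,\Psi^{-1})$ with $\nu>d$.
- **(S) Spherical covariances:** $\Sigma=\sigma^2I$ and $(\operatorname{tr}\Psi)/\sigma^2\sim\chi^2_\nu$ with $\nu>1$.

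For $d=1$ the two coincide. Viele's default choice is $\nu=\Psi=2$.

### 2.2 Distance Measures

With $KL(f,g)=\int f\ln(f/g)$, the lack of fit is

$$\kappa(f)=\inf_{\mu,\Sigma}KL(f,\phi_{\mu,\Sigma}),\qquad \kappa_0=\kappa(f_0).$$

It is finite exactly when $\int|x|^2f$ and $\int f\ln^+f$ are finite. The infimum is then attained by matching moments, and

$$\kappa(f)=\int f\ln f+\tfrac12\ln\det(2\pi e\operatorname{Cov}f).$$

We also use the distance

$$\Delta(f,f_0)=\int|f\ln f-f_0\ln f_0|+\int(1+|x|^2)|f-f_0|.$$

### 2.3 The Posterior Distribution

Let $\Pi_n$ be the posterior given $X_1,\ldots,X_n$, including the latent partition of the observations into $K$ clusters of sizes $n_1,\ldots,n_K$. Given the partition (Antoniak 1974),

$$f=W_0f^*+\sum_{j=1}^KW_j\phi_j,\qquad\phi_j=\phi_{\mu_j,\Sigma_j}.\tag{1}$$

Here $(W_0,\ldots,W_K)\sim\mathrm{Dirichlet}(\omega,n_1,\ldots,n_K)$, $f^*\sim\Pi$, and the pairs $(\mu_j,\Sigma_j)$ are all independent. With sums taken over cluster $j$, put

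$$\eta_j=\frac{\tau^{-2}\eta+\sum X_i}{\tau^{-2}+n_j},\qquad \Psi_j=\Psi+\tau^{-2}(\eta-\eta_j)(\eta-\eta_j)^T+\sum(X_i-\eta_j)(X_i-\eta_j)^T.$$

Then $\mu_j\mid\Sigma_j\sim N(\eta_j,\Sigma_j/(\tau^{-2}+n_j))$. Under (F), $\Sigma_j^{-1}\sim\mathrm{Wishart}(\nu+n_j,\Psi_j^{-1})$. Under (S), $(\operatorname{tr}\Psi_j)/\sigma_j^2\sim\chi^2_{\nu+dn_j}$.

Let $r_j(x)=|\Sigma_j^{-1/2}(x-\mu_j)|$. Completing the square shows that, for any data and partition,

$$Q_j=\operatorname{tr}(\Psi\Sigma_j^{-1})+\tau^{-2}r_j(\eta)^2+\sum r_j(X_i)^2\tag{2}$$

is chi-squared. It has $d(\nu+n_j+1)$ degrees of freedom under (F) and $\nu+d(n_j+1)$ under (S).

We write $\xi_n=o_\Pi(c_n)$ if, for almost every data sequence, $\xi_n/c_n\to0$ in $\Pi_n$-probability. We write $\xi_n=O_\Pi(c_n)$ if $\xi_n/c_n$ is tight in the same sense.

## 3 Continuous Distributions

### 3.1 Theoretical Results

The first result assumes only that the quantity being estimated is finite.

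**Theorem 3.1** *Let $d=1$, or let $d$ be arbitrary and the prior be (S). If $\kappa_0<\infty$, then $\Delta(f,f_0)=o_\Pi(1)$ and $\kappa(f)-\kappa_0=o_\Pi(1)$.*

For $0<\lambda<1$, let $\mathcal C_\lambda$ be the set of continuous densities with $(1-\lambda)\phi\le f_0\le(1+\lambda)\phi$. It is a complete metric space under $\sup|f-g|/\phi$. Its members have $\kappa_0\le\int(f_0-\phi)^2/\phi\le\lambda^2$.

**Theorem 3.2** *Let $d\ge2$ and let the prior be (F). Fix $\lambda\in(0,1)$ and positive numbers $a_n\to0$ with $a_n\ln\ln n\to\infty$. For every $f_0$ in a dense $G_\delta$ subset of $\mathcal C_\lambda$, there is a nonrandom sequence of sample sizes along which, almost surely,*

*(a) $\Pi_n\big(\kappa(f)\ge a_n\ln\ln n\ \text{ and }\ KL(f,f_0)\ge a_n\ln\ln n\big)\to1$;*

*(b) the posterior mean $\hat f_n$ of $f$ satisfies $\|\hat f_n-f_0\|_p\to\infty$ for every $1<p\le\infty$.*

Thus prior (F) is consistent for $\kappa$ at all densities with $\kappa_0<\infty$ if and only if $d=1$. The restriction $p>1$ is needed, since $\|f-f_0\|_1=o_\Pi(1)$ at these same densities (Lemma A.3). In the plane, the rate in (a) is best possible.

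**Theorem 3.3** *Let $d=2$ and let the prior be (F). If $\kappa_0<\infty$, then*

$$|\kappa(f)-\kappa_0|\le6\|f-f_0\|_1\ln\ln n+o_\Pi(1)=o_\Pi(\ln\ln n).$$

Proofs: See Appendix.

### 3.2 Examples

Theorem 3.1 covers all five distributions in Viele's simulations. These include the uniform, for which his interval at $n=500$ was $(0.053,0.106)$ although $\kappa_0=\frac12\ln(\pi e/6)\approx0.176$. Bounded support is therefore no obstacle to consistency.

The densities behind Theorem 3.2 carry faint ridges on $N$ disjoint tubes of length about $1$ and width about $1/N$. A component that thin costs about $N^2$ in log prior probability. When $n$ is a large multiple of $N^3$, the posterior must fit the ridges but can afford only $O(N)$ thin components. Many of them must then be about as long as the tubes, and their tails continue beyond the tubes' ends. We aim the tubes so that these continuations overlap in a set of volume $O(1/\ln N)$.

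At such a density the hypothesis $H_0:\kappa\le\lambda^2$ is true, yet its posterior probability tends to zero along a subsequence.

## 4 Extensions to other null families and regression data

Let $d=1$ and let $\Phi$ be the standard normal distribution function. Viele's full model draws $\theta\sim\pi$ and $g\sim\Pi$ independently, draws $V_i\sim g$, and sets $Y_i=D_\theta^{-1}(\Phi(V_i))$. In regression, $D_\theta$ also depends on $i$. One result covers both cases.

Let $\pi$ be a probability measure on a compact set $\Theta\subset\mathbb R^k$. Given $(g,\theta)$, model the $X_i$ as independent with densities

$$f_i=(g\circ v_{i,\theta})\,v_{i,\theta}'.$$

Assume that the maps $v_{i,\theta}:\mathbb R\to\mathbb R$ are continuously differentiable, and that they all equal the identity at some $\theta_0$ in the support of $\pi$. Assume also that, for a constant $C$ and all $i,\theta,\tilde\theta,x$,

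$$C^{-1}\le v_{i,\theta}'(x)\le C,\qquad|v_{i,\theta}(x)-v_{i,\tilde\theta}(x)|+|v_{i,\theta}'(x)-v_{i,\tilde\theta}'(x)|\le C(1+|x|)|\theta-\tilde\theta|.\tag{3}$$

**Theorem 4.1** *Under these assumptions, if the $X_i$ are independent with density $f_0$ and $\kappa(f_0)<\infty$, then $\min_{1\le i\le n}\Delta(f_i,f_0)=o_\Pi(1)$.*

Proof: See Appendix.

### 4.1 Independent, Identically Distributed Data

**Corollary 4.2** *Let $D_\theta$, $\theta\in\Theta$, be distribution functions mapping a common open interval homeomorphically onto $(0,1)$. Suppose $v_\theta=\Phi^{-1}\circ D_\theta\circ D_{\theta_0}^{-1}\circ\Phi$ satisfies the assumptions above. Let $P$ be the law of $Y_i$ given $(g,\theta)$. If the $Y_i$ are independent with law $P_Y$ and $\inf_\Theta KL(P_Y,D_\theta)<\infty$, then*

$$\inf_\Theta KL(P,D_\theta)-\inf_\Theta KL(P_Y,D_\theta)=o_\Pi(1).$$

*For the normal family, (3) holds on every compact set of means and positive standard deviations, and both infima may be taken over all normal distributions.*

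Proof: KL information is unchanged on passing to $X_i=\Phi^{-1}(D_{\theta_0}(Y_i))$. By hypothesis some $v_\theta(X_i)$ has finite variance and entropy. So does $X_i$, because $v_\theta$ is bi-Lipschitz. On the new scale all the $f_i$ are equal, and $D_\theta$ has density $\phi(v_\theta)v_\theta'$. The logarithm of this density is $O(1+x^2)$ uniformly on $\Theta$, so the two infima differ by at most a constant times $\Delta(f_1,f_0)$. In the normal case all the maps are affine, and convergence in $\Delta$ gives convergence of $\kappa$. ∎

### 4.2 Regression Models

**Corollary 4.3** *Consider the model $Y_i=\beta^Tx_i+\sigma V_i$ with fixed, bounded covariates. Let the prior on $(\beta,\sigma)$ have compact support contained in $\{\sigma>0\}$. Suppose that in truth $Y_i=\beta_0^Tx_i+\sigma_0X_i$, where $(\beta_0,\sigma_0)$ lies in that support and the $X_i$ are independent with density $f_0$. If $\kappa(f_0)<\infty$, then $\kappa(g)-\kappa(f_0)=o_\Pi(1)$.*

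Proof: Apply Theorem 4.1 with $v_{i,\theta}(x)=\{\sigma_0x+(\beta_0-\beta)^Tx_i\}/\sigma$. By affine invariance, $\kappa(f_i)=\kappa(g)$ for every $i$. ∎

## 5 Discussion

Under the stated priors, Viele's univariate method needs no smoothness of the true density. Its natural multivariate version can fail, and Theorem 3.1 traces the failure to elongated components. The divergence in the plane is very slow, so Theorem 3.2 is a statement about what the prior guarantees and says little about moderate samples.

Several questions remain. We do not treat $\kappa_0=\infty$, the frequentist coverage of credible intervals, or the improper prior $\pi(\theta)\propto1/\theta_\sigma$ used in Viele's simulations. We also do not know the exact rate of divergence for $d\ge3$, where Proposition A.6 bounds it in terms of higher-dimensional maximal operators of Kakeya type.

## Appendix - Proofs of Theoretical Results

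The letters $C$ and $c$ denote positive constants that may change from line to line. We write $|E|$ for Lebesgue measure and put

$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad\Lambda=|\mu|^2+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}\ge2.$$

The conditions on $\nu$ give $\int\Lambda^{1/2}dG^*<\infty$.

For $k\ge1$, call $\{2^k\le\Lambda<2^{k+1}\}$ the $k$th *shell*. On it, the eigenvalues of $\Sigma$ are at least $2^{-k-1}$. Given $\epsilon>0$, take a grid of mesh $c_\epsilon2^{-k}$ in the entries of $(\mu,\Sigma)$. It cuts the shell into at most $2^{Dk}$ *cells*, where $D=D(\epsilon)$. For small $c_\epsilon$, two normal densities from one cell are within $\epsilon/8$ in $L^1$, and their Mahalanobis distances satisfy $\tilde r\le2r+1$ everywhere.

We use the stick-breaking representation of $G$ (Sethuraman 1994), with weights $p_1,p_2,\ldots$ independent of the atoms.

### Preliminary bounds

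The first lemma applies the summability method of Walker (2004). We need its uniformity in $f_0$.

**Lemma A.1** *For every $\epsilon>0$ there are $\zeta,C>0$ such that, for all densities $f_0$ and all $n$,*

$$P_0^n\Big(\int_{\|f-f_0\|_1>\epsilon}R_n\,d\Pi\ge e^{-\zeta n}\Big)\le Ce^{-\zeta n}.$$

Proof: We may assume $\epsilon<1$. By Hölder's inequality, for $\alpha\in(1/2,1)$ close enough to $1$,

$$Z=\sum_{\text{cells }B}G^*(B)^\alpha\le C\sum_k2^{Dk(1-\alpha)-k\alpha/2}<\infty.$$

Let $J$ be the first index with $\sum_{k>J}p_k\le\epsilon/16$. The logarithm of the remaining stick decreases by independent exponential steps, so $J-1$ is Poisson.

Classify the draws $f$ by the value $l$ of $J$, by the cells of the first $l$ atoms, and by which of at most $C^l$ sets of $\ell_1$-diameter $\epsilon/8$ contains $(p_1,\ldots,p_l)$. Each class $A$ has $L^1$ diameter at most $3\epsilon/8$, and

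$$\sum_A\Pi(A)^\alpha\le\sum_l\Pr(J=l)^\alpha(CZ)^l<\infty.$$

Suppose $A$ meets $\{\|f-f_0\|_1>\epsilon\}$. Every average $g$ of its members has $\|g-f_0\|_1\ge\epsilon/2$, so

$$\int g^\alpha f_0^{1-\alpha}\le\Big(\int\sqrt{gf_0}\Big)^{2(1-\alpha)}\le(1-\epsilon^2/16)^{1-\alpha}=:e^{-2\zeta}.$$

The ratio $\int_AR_i\,d\Pi/\int_AR_{i-1}\,d\Pi$ equals $g(X_i)/f_0(X_i)$ for such an average $g$, determined by the earlier observations. Hence $E(\int_AR_n\,d\Pi)^\alpha\le\Pi(A)^\alpha e^{-2\zeta n}$. Sum over these classes, using subadditivity of $t^\alpha$, and apply Markov's inequality. ∎

**Lemma A.2** *Let $g=\sum_{k=1}^Jw_k\phi_{\mu_k,\Sigma_k}$ be a mixture density with $|\mu_k|^2+\operatorname{tr}\Sigma_k\le M$, and with spherical components in case (S). For every $\zeta>0$ there is $C$, depending only on $\zeta$, $M$ and the prior, such that*

$$\ln\Pi(f\ge e^{-\zeta}g\text{ everywhere})\ge-C\Big(J\ln J+\sum_k\operatorname{tr}\Sigma_k^{-1}\Big).$$

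Proof: Put $s=\zeta/(2d+2)$. Suppose $|\mu|<s$ and $(1+s)I<\Sigma<(1+2s)I$. The inequality $|x-\mu|^2/(1+s)\le|x|^2+|\mu|^2/s$ gives $\phi_{\mu,\Sigma}\ge e^{-\zeta/2}\phi$.

Push this open set of normal distributions forward by $x\mapsto\mu_k+\Sigma_k^{1/2}x$. Every density in the image is at least $e^{-\zeta/2}\phi_{\mu_k,\Sigma_k}$. The volume of the image in parameter space is a constant times a positive power of $\det\Sigma_k\ge\exp(-\operatorname{tr}\Sigma_k^{-1})$. On it, $G^*$ has density at least $c\exp(-C\operatorname{tr}\Sigma_k^{-1})$. Since $\operatorname{tr}\Sigma_k^{-1}\ge1/M$, the $k$th atom falls there with probability at least $\exp(-C\operatorname{tr}\Sigma_k^{-1})$.

The joint density of $(p_1,\ldots,p_J)$ is at least $\omega^J(1-\sum_{k\le J}p_k)^\omega$. Thus the event

$$0\le p_k-e^{-\zeta/2}w_k\le(1-e^{-\zeta/2})/(2J),\qquad k\le J,$$

has probability at least $(c/J)^J$. Multiplying these probabilities proves the lemma. ∎

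**Lemma A.3** *If $\kappa_0<\infty$, then $\|f-f_0\|_1=o_\Pi(1)$ and $K=o_\Pi(n)$.*

Proof: We follow Schwartz (1965). Choose finite spherical normal mixtures $g_k\to f_0$ almost everywhere. Since $KL(f_0,\phi)<\infty$, the reverse Fatou lemma gives, for $0<t<1$,

$$\limsup_kKL(f_0,(1-t)g_k+t\phi)\le-\ln(1-t).$$

So $KL(f_0,g)$ can be made arbitrarily small with a finite spherical mixture $g$. Lemma A.2 and the strong law now show that, for every $\zeta>0$, almost surely $\int R_n\,d\Pi\ge e^{-\zeta n}$ for large $n$. The first claim follows from Lemma A.1 and the Borel-Cantelli lemma.

Under the prior, $K$ is a sum of independent Bernoulli variables with means $\omega/(\omega+i-1)$. Hence $\Pr(K>\epsilon n)\le Cn^Ce^{-\epsilon n}$. This also bounds the $P_0^n$-expectation of $\Pi_n(K>\epsilon n)\int R_n\,d\Pi$, and the second claim follows in the same way. ∎

**Lemma A.4** *If $\int|x|^2f_0<\infty$, then $\sum_j\Lambda_j=O_\Pi(n)$. Moreover there are numbers $\epsilon_L\to0$ as $L\to\infty$ such that $\int_{|x|>L}|x|^2f$ is at most $o_\Pi(1)$ plus a nonnegative term whose posterior mean has $\limsup_n$ at most $\epsilon_L$ almost surely.*

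Proof: Condition on the data and partition, and let $s_j$ be the average of $1+|X_i|^2$ over cluster $j$. Then $|\eta_j|^2\le Cs_j$ and $\operatorname{tr}\Psi_j\le Cn_js_j$. Each diagonal entry of $\Sigma_j$ is at most $\operatorname{tr}\Psi_j$ divided by a chi-squared variable with at least $n_j+1+c$ degrees of freedom. Therefore, for a fixed $\gamma>1$,

$$E\int|x|^{2\gamma}\phi_j\le Cs_j^\gamma.$$

By (2), $E\operatorname{tr}\Sigma_j^{-1}\le Cn_j$. Hence $E\sum_j\Lambda_j\le C\sum_i(1+|X_i|^2)$, which proves the first claim.

Next,

$$E\int_{|x|>L}|x|^2\phi_j\le C\min(s_j,s_j^\gamma L^{2-2\gamma})\le C\{(2s_j-L)_++s_jL^{1-\gamma}\}.$$

The last expression is convex in $s_j$, and $EW_j\le n_j/n$. So

$$E\sum_jW_j\int_{|x|>L}|x|^2\phi_j\le\frac Cn\sum_i\big\{(2+2|X_i|^2-L)_++(1+|X_i|^2)L^{1-\gamma}\big\},$$

and the strong law applies.

Finally, $\int|x|^2f^*$ and $\|f^*\|_2$ are finite almost surely. Indeed, the stick-breaking weights decay geometrically, while the values of $\Lambda$ at the atoms grow at most polynomially. The law of $f^*$ is fixed and $EW_0\le\omega/n$, so the first term of (1) contributes $o_\Pi(1)$. ∎

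### Proofs of Theorems 3.1 and 3.3

Assume $\kappa_0<\infty$. Lemmas A.3 and A.4 give

$$\int(1+|x|^2)|f-f_0|=o_\Pi(1).\tag{4}$$

Put $T_L(f)=\int f\ln^+(f/L)$. For $L\ge1$ we have $f\ln f=f\ln(f\wedge L)+f\ln^+(f/L)$ and

$$|f\ln(f\wedge L)|\le(\ln L+|x|^2)f+e^{-|x|^2}.$$

By (4) and generalized dominated convergence, for each fixed $L\geq1$,

$$\max\{\Delta(f,f_0),\,|\kappa(f)-\kappa_0|\}\le T_L(f)+T_L(f_0)+o_\Pi(1).\tag{5}$$

Since $T_L(f_0)\to0$ as $L\to\infty$, it remains to control $T_L(f)$. We first compare counts with probabilities on unions of ellipsoids. The tool is a union bound weighted by code lengths, as in Barron and Cover (1991).

**Lemma A.5** *Fix $\rho\ge1$. Almost surely, for all large $n$, every finite collection of normal densities satisfies*

$$\#\Big\{i\le n:X_i\in\bigcup_j\{r_j<\rho\}\Big\}\le2nP_0\Big(\bigcup_j\{r_j\le3\rho\}\Big)+C\sum_j\ln\Lambda_j+2\ln n.$$

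Proof: Use the cells for $\epsilon=1$. Give a cell $B$ in shell $k$ the length $\ell(B)=(D+1)k\ln2$, so that $\sum_Be^{-\ell(B)}\le1$. Let $U_B$ be the union of the sets $\{r<\rho\}$ over the members of $B$. It is contained in $\{r\le3\rho\}$ for each member.

For a finite set of cells, let $U$ be the union of their sets $U_B$, and let $N_U$ count the observations in $U$. Since $Ee^{N_U}\le e^{2nP_0(U)}$,

$$\Pr\Big(N_U>2nP_0(U)+\sum\ell(B)+2\ln n\Big)\le n^{-2}\prod e^{-\ell(B)}.$$

The sum over all finite sets of cells is at most $n^{-2}\prod_B(1+e^{-\ell(B)})\le en^{-2}$. Apply the Borel-Cantelli lemma. ∎

For $w\ge0$, let $\mathcal M_Hw(x)$ be the supremum of the averages of $w$ over ellipsoids centered at $x$ with axis ratio at most $H$. Let $\|\mathcal M_H\|$ be its norm on $L^2$. Define

$$\Gamma(t)=\sup\Big\{\int f_0\ln(1+u):u\ge0,\ \|u\|_2\le t\Big\}.$$

On $\{f_0\le M\}$ use Cauchy-Schwarz, and elsewhere use $f_0\ln(1+u)\le f_0\ln(1+f_0)+u^2$. This gives

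$$\Gamma(t)\le t\sqrt M+t^2+\int_{f_0>M}f_0\ln(1+f_0)$$

for every $M$. Hence $\Gamma(t)\to0$ as $t\to0$.

**Proposition A.6** *Under (F) or (S), let $H$ be the largest axis ratio of the ellipsoids $\{r_j\le1\}$, $j\le K$. Then for all $L\ge1$, with a remainder not depending on $L$,*

$$T_L(f)\le C\,\Gamma\big(C\|\mathcal M_H\|L^{-1/2}\big)+o_\Pi(1).$$

Proof: Let $w=(\sqrt{f/L}-1)_+$. Then $\|w\|_2\le L^{-1/2}$ and $\ln^+(f/L)=2\ln(1+w)$. Put $b_j=\ln(1+\int w\phi_j)$. By (1) and Jensen's inequality,

$$T_L(f)\le2W_0\ln(1+\|f^*\|_2)+2\sum_jW_jb_j.$$

The first term is $o_\Pi(1)$. Since $\int w\phi_j\le\|\phi_j\|_2\le(\operatorname{tr}\Sigma_j^{-1})^{d/4}$, we have both $b_j\le C\ln\Lambda_j$ and $b_j\le C(1+Q_j)$.

Call cluster $j$ *good* if $nW_j\le Mn_j$ and $Q_j\le Mn_j$. Given the partition, $Ee^{nW_j/2}\le2^{n_j}$ and $Ee^{Q_j/4}\le2^{Cn_j}$. So for a large constant $M$, cluster $j$ is bad with probability at most $2e^{-n_j}$. By Cauchy-Schwarz,

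$$E\sum_{j\text{ bad}}W_j(1+Q_j)\le\frac Cn\sum_jn_j^2e^{-n_j/2}\le\frac{CK}n.$$

By Lemma A.3, the bad clusters contribute $o_\Pi(1)$.

Let $\rho=\sqrt{2M}$. By (2), at least half the observations in a good cluster have $r_j<\rho$. If $r_j(x)\le3\rho$, the triangle inequality gives $\phi_j\le C\phi_{x,2\Sigma_j}$ everywhere. The density $\phi_{x,2\Sigma_j}$ is a mixture of uniform densities on ellipsoids centered at $x$ with axis ratio at most $H$. Therefore

$$b_j\le u(x):=\ln(1+C\mathcal M_Hw(x))\qquad\text{whenever }r_j(x)\le3\rho.$$

For $t>0$, apply Lemma A.5 to the good clusters with $b_j>t$:

$$\frac12\sum_{j\text{ good}}n_j1\{b_j>t\}\le2nP_0(u>t)+C\sum_j1\{b_j>t\}\ln\Lambda_j+2\cdot1\{\max_jb_j>t\}\ln n.$$

Integrating over $t$ gives

$$\sum_{j\text{ good}}W_jb_j\le4M\int f_0u+\frac Cn\sum_j(\ln\Lambda_j)^2+\frac{C\ln n}n\max_j\ln\Lambda_j.$$

The first term has the required form. The other two are $o_\Pi(1)$ by Lemmas A.3 and A.4, because $\sum_j(\ln\Lambda_j)^2\le C(K\sum_j\Lambda_j)^{1/2}$. ∎

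**Proof of Theorem 3.1.** Here $H=1$, and $\|\mathcal M_1\|<\infty$ by the Hardy-Littlewood theorem. Insert Proposition A.6 in (5) and let $L\to\infty$. ∎

**Proof of Theorem 3.3.** We use a theorem of Strömberg (1978), which builds on Córdoba (1977). It states that the planar maximal operator over rectangles pointing in one of $N\ge2$ equally spaced directions has $L^2$ norm at most $C\ln N$.

An ellipse of axis ratio at most $N$ lies in such a rectangle of comparable area, so $\|\mathcal M_N\|\le C\ln N$. Also $H\le\max_j\Lambda_j\le n^2$ with posterior probability tending to one. Proposition A.6 with $L_n=(\ln n)^3$ therefore gives $T_{L_n}(f)=o_\Pi(1)$.

For $1\le L\le L_n$, splitting according to whether $f\le2f_0$ gives

$$T_L(f)-T_{L_n}(f)=\int f\ln^+\frac{f\wedge L_n}L\le2T_{L/2}(f_0)+2\|f-f_0\|_1\ln L_n.$$

Insert this in (5), let $L\to\infty$, and use Lemma A.3. ∎

### Proof of Theorem 3.2

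We use a digit construction of the sets of Besicovitch (1928), following Keich (1999). The device of placing a function on disjoint tubes whose continuations overlap is due to Fefferman (1971).

Write points as $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For $m\ge1$, let $N=2^m$ and $\delta=1/N$. For $s\in\{0,1\}^m$, put

$$l_s(x)=\sum_{i=1}^ms_i2^{-i}\Big(x-\frac{i-1}m\Big),\qquad A_s(x,y,z)=(x,\ l_s(x)+\delta y,\ z).$$

The affine map $A_s$ has Jacobian $\delta$. Its linear part has norm $O(1)$, and the inverse has norm $O(N)$. Define

$$B=(2,3)\times(0,1)^{d-1},\qquad B_s=A_sB,\qquad E_m=\bigcup_sA_s(0,1)^d.$$

All these sets lie in one fixed ball.

**Lemma A.7** *The tubes $B_s$ are disjoint, and $|E_m|\le3/m$.*

Proof: Suppose $s$ and $s'$ first differ at digit $k$, with $s_k=1$. For $x\ge2$,

$$l_s(x)-l_{s'}(x)\ge\Big(x-\frac{k-1}m\Big)\Big(2^{-k}-\sum_{i=k+1}^m2^{-i}\Big)\ge\delta.$$

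This proves disjointness.

Now let $(k-1)/m\le x\le k/m$. Once the first $k-1$ digits are fixed, $l_s(x)$ lies in an interval of length $\sum_{i\ge k}2^{-i}(i-k+1)/m=2^{2-k}/m$. The section of $E_m$ at $x$ therefore has measure at most $2/m+2^{k-1}\delta$. Average over $k$. ∎

Let $v=(0,\frac12,0)$. Fix a Lipschitz density $q$ with compact support in $B\cap\{y<\frac12\}$, and put

$$q_m=\sum_sq\circ A_s^{-1},\qquad h_s=\frac{\{q-q(\cdot-v)\}\circ A_s^{-1}}{\|q\|_\infty},\qquad h=\sum_sh_s.$$

Then $q_m$ is a continuous density with $q_m\le C\phi$ uniformly in $m$. Each $h_s$ is supported in $B_s$, and $|h|\le1$.

The next lemma is deterministic. It shows that a mixture which follows the ridges, with limited total precision, must put mass on $E_m$.

**Lemma A.8** *For all $\epsilon,A'>0$ there is $c>0$, independent of $m$, with the following property. Let $g\le1$ be a density with $\int hg\ge9\epsilon$. If a mixture $f$ of the form (1) satisfies*

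$$\|f-g\|_1\le\epsilon,\qquad W_0\le\epsilon,\qquad\sum_j\operatorname{tr}\Sigma_j^{-1}\le A'N^3,$$

*then $\int_{E_m}f\ge c$.*

Proof: The hypotheses give

$$\sum_{j,s}W_j\int h_s\phi_j\ge7\epsilon.\tag{6}$$

For a pair $(j,s)$, let $\psi$ be the normal density of $A_s^{-1}U$ when $U\sim\phi_j$. Let $S$ be its covariance and $r=r_j\circ A_s$ its Mahalanobis distance. We remove four kinds of pairs from (6) in turn. The constants $M,R,\gamma$ are chosen in that order, independently of $m$.

*(i) Pairs with $\operatorname{tr}\Sigma_j>M^2$.* Such a component gives the fixed ball mass at most $C/M$. For large $M\ge1$, these pairs contribute at most $\epsilon$.

*(ii) Remaining pairs with $S_{yy}>R^2$.* Let $\tilde v$ be the $y$-column of $S$ divided by $2S_{yy}$. Its $y$-coordinate is $\frac12$. The other diagonal entries of $S$ equal those of $\Sigma_j$, so

$$|\tilde v-v|\le\frac M{2R},\qquad\tilde v^TS^{-1}\tilde v=\frac1{4S_{yy}}\le\frac1{4R^2}.$$

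For $R\ge1$, the second bound and $1-e^{-t}\le t$ give

$$\psi(u)-\psi(u+\tilde v)\le\psi(u)(1+r(u))/R.$$

Now

$$\|q\|_\infty\int h_s\phi_j=\int q(u)\{\psi(u)-\psi(u+\tilde v)\}\,du+\int\{q(u-\tilde v)-q(u-v)\}\psi(u)\,du.$$

For large $R$, both integrands vanish outside $B$. Since $q$ is Lipschitz,

$$\int h_s\phi_j\le\frac{CM}R\int_{B_s}(1+r_j)\phi_j.$$

The $B_s$ are disjoint, so these pairs contribute at most $CM(1+\sqrt d)/R$. This is at most $\epsilon$ for large $R$.

*(iii) Remaining pairs with $r_j^2>d/\epsilon$ throughout $B_s$.* By disjointness and Markov's inequality, they contribute at most $\epsilon$.

*(iv) Remaining pairs with $\det S<\gamma^2$.* Because the pair survived (ii), the variance of $y-l_s(x)$ under $\phi_j$ is at most $R^2\delta^2$. Hence $\operatorname{tr}\Sigma_j^{-1}\ge N^2/R^2$, and at most $A'R^2N$ indices $j$ occur.

For each of them $\det\Sigma_j<\gamma^2\delta^2$. So the ellipsoid $\{r_j^2\le2d\}$ has volume at most $C\gamma\delta$, and it has $\phi_j$-mass at least $\frac12$. For small $\gamma$, the union of these ellipsoids has volume at most $CA'R^2\gamma\le\epsilon/2$. Its $f$-mass is then at most $3\epsilon/2$, since $g\le1$ and $\|f-g\|_1\le\epsilon$. These indices therefore have total weight at most $3\epsilon$, which bounds their contribution.

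The surviving pairs contribute at least $\epsilon$ to (6), so the indices $j$ occurring in them have total weight at least $\epsilon$. A surviving pair has $\operatorname{tr}S\le M^2+R^2$ and $\det S\ge\gamma^2$, and the mean of $\psi$ is within $\{d(M^2+R^2)/\epsilon\}^{1/2}$ of $B$. These conditions define a compact set of nondegenerate normal distributions that does not depend on $m$. All its members give $(0,1)^d$ mass at least some $c'>0$. Thus $\int_{E_m}\phi_j\ge c'$ for each surviving $j$, and $\int_{E_m}f\ge\epsilon c'$. ∎

**Proposition A.9** *Let $\bar f\in\mathcal C_\lambda$ satisfy $\sup|\bar f/\phi-1|<\lambda$. Let $t>0$ be small enough that $f^{(m)}=(1-t)\bar f+tq_m$ lies in $\mathcal C_\lambda$ for all $m$. Then there are $A,c>0$ such that, with $m=m(n)$ defined by $A8^m\le n<A8^{m+1}$,*

$$E_{f^{(m)}}\,\Pi_n\Big(\int_{E_m}f<c\Big)\to0\qquad\text{as }n\to\infty.$$

Proof: We verify the hypotheses of Lemma A.8 with $g=f^{(m)}\le2\phi\le1$. We have

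$$\int hq_m=\frac{\|q\|_2^2}{\|q\|_\infty},\qquad\Big|\int h\bar f\Big|\le\|\bar f-\bar f(\cdot+\delta v)\|_1\to0.$$

With $\epsilon=t\|q\|_2^2/(10\|q\|_\infty)$, it follows that $\int hf^{(m)}\ge9\epsilon$ for large $m$. Take $\zeta$ from Lemma A.1 for this $\epsilon$.

For $\xi\in(0,1)$, choose finite normal mixtures $\tilde f$ and $\tilde q$ within $\xi$ of $\bar f$ and $q$ in $L^1$. Put

$$g_m=(1-\xi)\Big\{(1-t)\tilde f+t\sum_s\tilde q\circ A_s^{-1}\Big\}+\xi\phi.$$

Then $\|g_m-f^{(m)}\|_1\le3\xi$ and $f^{(m)}/g_m\le2/\xi$. The inequality $a\ln(a/b)\le(a-b)\{1+\ln(a/b)\}$ for $a>b$ gives

$$KL(f^{(m)},g_m)\le3\xi\{1+\ln(2/\xi)\}.$$

Fix $\xi$ so that this is at most $\zeta/4$. Since $(\ln u)^2\le u$ for $u\ge1$, the second moment of $\ln(f^{(m)}/g_m)$ under $f^{(m)}$ is at most $1+\ln^2(2/\xi)$. By Chebyshev's inequality, with true density $f^{(m)}$, we have $R_n(g_m)\ge e^{-\zeta n/3}$ with probability $1-O(1/n)$.

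The mixture $g_m$ has $O(N)$ components. Their means and covariances are uniformly bounded, and each has $\operatorname{tr}\Sigma^{-1}=O(N^2)$. Lemma A.2 gives

$$\Pi(f\ge e^{-\zeta/4}g_m)\ge e^{-C_1N^3},$$

with $C_1$ independent of $m$. Set $A=4C_1/\zeta$. Since $n\ge AN^3$, we obtain $\int R_n\,d\Pi\ge e^{-5\zeta n/6}$ with probability tending to one. By Lemma A.1,

$$E_{f^{(m)}}\Pi_n(\|f-f^{(m)}\|_1>\epsilon)\to0.$$

Finally, given any data and partition, $\sum_jQ_j$ is chi-squared with $O(n)$ degrees of freedom, and $EW_0\le\omega/n$. So with posterior probability tending to one, uniformly in the data, $W_0\le\epsilon$ and

$$\sum_j\operatorname{tr}\Sigma_j^{-1}\le Cn\le8CAN^3.$$

Lemma A.8 now applies. ∎

**Completion of the proof.** Let $O_k$ be the set of $f_0\in\mathcal C_\lambda$ for which there exist $n\ge k+2$ and a Borel set $F$ with

$$|F|\le\frac7{\ln n},\qquad E_{f_0}\Pi_n\Big(\int_Ff<2a_n\Big)<2^{-k}.$$

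For fixed $n$ and $F$, the expectation is $L^1$-continuous in $f_0$. Hence $O_k$ is open.

It is also dense. The densities $\bar f$ allowed in Proposition A.9 are dense in $\mathcal C_\lambda$, and $\sup|f^{(m)}-\bar f|/\phi\le Ct$. For large $n$ we have $2a_n<c$ and $|E_m|\le3/m\le7/\ln n$, so $f^{(m(n))}\in O_k$.

By Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$. (Category arguments for posterior inconsistency go back to Freedman 1965.) Take $f_0$ in this intersection, with its sample sizes $n_k$ and sets $F_k$. The expectations are summable, so almost surely

$$\Pi_{n_k}\Big(\int_{F_k}f\ge2a_{n_k}\Big)\to1.$$

Drop the index $k$. If $\int_Ff\ge2a_n$ and $g\le C$ is a density, then coarsening to $\{F,F^c\}$ gives, for large $n$,

$$KL(f,g)\ge2a_n\ln\frac1{C|F|}-\ln2\ge a_n\ln\ln n.$$

This applies to $g=f_0$. It also applies to the normal density closest to $f$, whose covariance tends to that of $f_0$ by (4). This proves (a).

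For (b), eventually $\int_F\hat f_n\ge a_n$. Hölder's inequality gives

$$\|\hat f_n\|_p\ge a_n\Big(\frac{\ln n}7\Big)^{1-1/p}\to\infty,$$

while $\|f_0\|_p<\infty$. ∎

### Proof of Theorem 4.1

We carry $\theta$ through the proof of Theorem 3.1 in four steps. By (3) and compactness, $1+|v_{i,\theta}(x)|$ and $1+|x|$ are comparable, uniformly in $i$ and $\theta$.

*Step 1: the numerator.* Let $\psi=\phi_{\mu,\sigma^2}$. Differentiating along the segment from $v_{i,\theta}$ to $v_{i,\tilde\theta}$ gives

$$\|\psi(v_{i,\theta})v_{i,\theta}'-\psi(v_{i,\tilde\theta})v_{i,\tilde\theta}'\|_1\le C|\theta-\tilde\theta|\int(1+|u|)(|\psi'|+\psi)\,du\le C\Lambda|\theta-\tilde\theta|.$$

Consider a class from Lemma A.1 whose first $l$ atoms lie in shells $k_1,\ldots,k_l$. A grid on $\Theta$ splits it into at most $2^{D'(k_1+\cdots+k_l)}$ subclasses, on each of which every $f_i$ varies by at most $\epsilon/2$ in $L^1$. By Hölder's inequality, the effect on $\sum_A\Pi(A)^\alpha$ is to replace $D$ by $D+D'$. The proof of Lemma A.1 therefore applies to the set $\{\min_{i\le n}\|f_i-f_0\|_1>\epsilon\}$, with likelihood ratio $\prod_if_i(X_i)/f_0(X_i)$.

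*Step 2: the denominator.* A fixed finite normal mixture $\tilde g$ satisfies $|(\ln\tilde g)'|\le C(1+|x|)$. If $g\ge e^{-\zeta}\tilde g$ and $|\theta-\theta_0|\le s$, then

$$\ln f_i(x)\ge\ln\tilde g(x)-\zeta-Cs(1+x^2).$$

This event has positive prior probability for all $\zeta,s>0$. The proof of Lemma A.3 now gives $\min_{i\le n}\|f_i-f_0\|_1=o_\Pi(1)$ and $K=o_\Pi(n)$.

*Step 3: moments.* Given $\theta$, the posterior of $g$ is that of Section 2.3 with data $V_i=v_{i,\theta}(X_i)$. The expectation bounds in Lemma A.4 increase with the absolute values of the data, and $|V_i|\le C(1+|X_i|)$. They therefore hold uniformly in $\theta$, and Lemma A.4 applies to $g$.

*Step 4: entropy.* Take an $n^{-3}$-net of $\Theta$ with $O(n^{3k})$ points. The proof of Lemma A.5 needs only independence of the observations. So it holds simultaneously for the data $v_{i,\tilde\theta}(X_i)$ at all net points $\tilde\theta$. The term $2\ln n$ becomes $(3k+2)\ln n$, and $P_0$ becomes the average law $\bar P_{\tilde\theta}$ of these data. By (3),

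$$\int\ln(1+u)\,d\bar P_{\tilde\theta}\le\Gamma(C\|u\|_2)\qquad\text{for }u\ge0.$$

Almost surely $\max_{i\le n}|X_i|\le n$ for large $n$. By Step 3, $\min_j\sigma_j\ge1/n$ with posterior probability tending to one. Moving $\theta$ to the net then changes each $r_j(V_i)$ by less than $1$. The proof of Proposition A.6, with Lemma A.5 used at radius $\rho+1$, gives

$$T_L(g)\le C\,\Gamma(CL^{-1/2})+o_\Pi(1).$$

A change of variables shows that, for all $i$ and $L\ge1$,

$$T_{CL}(f_i)\le T_L(g),\qquad\int_{|x|>CL}x^2f_i\le C\int_{|u|>L}u^2g.$$

Hence (4) and (5) hold for the density $f_i$ that is closest to $f_0$ in $L^1$. Letting $L\to\infty$ completes the proof. ∎
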